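# Rate-Optimal Subspace Estimation on Random Graphs without Low Rank or a Large Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a random bipartite graph on $n_1\ge n_2$ vertices with independent edges, whose connectivity matrix $\mathbf M$ has entries at most $p$. If $\mathbf M$ has rank $r$ and $\sigma_r(\mathbf M)\ge\sigma$, its column space is known to be estimable at the rate $\sqrt{n_1p}/\sigma$ in operator norm. We remove the rank assumption. If $\sigma_r(\mathbf M)\ge \sigma$ and $\sigma_r(\mathbf M)-\sigma_{r+1}(\mathbf M)\ge\delta$ with $\delta\le\sigma$, we estimate the leading $r$-dimensional left singular subspace at the rate
$$1\wedge\frac{\sqrt{n_1p}}{\sigma}\Big(1+\frac{p\sqrt{n_2+n_1p}}{\delta}\Big).$$
The bound has no logarithmic factor and needs no condition on degrees, incoherence or the condition number. For $r\ge2$ and $n_1p\le\sigma^2\le n_1n_2p^2/(C_0r)$, where $C_0$ is an absolute constant, the rate is minimax optimal, and so is $\sqrt r$ times the rate in Frobenius norm. The estimator uses $p$, $r$ and $\sigma$. It is obtained by transferring an estimator from a Gaussian model through a signed kernel, and we do not know how to compute it in polynomial time.

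## 1 Introduction

The singular vectors of a connectivity matrix describe the communities and latent positions of a network. Zhou, Zhou, Li and Zhang [17] studied their estimation from one sparse bipartite graph. For matrices of rank $r$ with entries in $[0,p]$ and $\sigma_r(\mathbf M)\ge\sigma$, their Theorems 4 and 5 give the minimax rates $\sqrt{n_1p}/\sigma$ in operator norm and $\sqrt{n_1pr}/\sigma$ in Frobenius norm. The upper bound combines graph regularization [6] with Wedin's theorem [16].

Exact rank $r$ makes the gap $\delta$ below the $r$-th singular value as large as $\sigma$. Without it, the same argument gives only $\sqrt{n_1p}/\delta$. Consider an $n\times n$ graph with $p=d/n$, where $d$ is a large constant, and $\sigma\asymp d$. That argument needs $\delta\asymp d$ to reach the error $d^{-1/2}$. We will show that $\delta\asymp d/\sqrt n$ is enough, whatever the rank of $\mathbf M$, and that this order cannot be reduced when $r\ge 2$.

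**Related work.** Small gaps have been studied in several models.

- For low-rank signals, O'Rourke, Vu and Wang [11] improved Wedin's bound under random noise. Their bound contains a second-order term, which is $n_1p/(\sigma\delta)$ in our scaling. They removed it for i.i.d. Gaussian noise in [12], and that result is the closest analogue of our Lemma 4. The bounds of Tran and Vu [14] also depend on the spectrum mainly through the eigenvalues comparable to $\sigma$.
- The noise in a graph is heteroskedastic, which biases the empirical eigenvectors; see Liu, Wang and Wang [7]. Cheng, Wei and Chen [4] use asymmetry to handle small gaps for incoherent low-rank matrices, with logarithmic factors in their conditions and bounds. Bao, Cheong, Li and Qiu [1] estimate spikes under heteroskedastic noise by random splitting.
- At bounded degree, Bordenave, Coste and Nadakuditi [2] and Stephan and Zhu [13] analyze non-Hermitian spectral methods. Their error terms involve rank and delocalization parameters and an unoptimized power of the dimension.

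To our knowledge, the optimal dependence on the gap has not been determined for sparse graphs.

**Contributions.** Theorem 1 bounds the error with no rank assumption, and it contains the rates of [17] as a special case. Theorem 2 gives a matching lower bound in the parameter range stated in the abstract. The main tool is Proposition 1, which turns an estimator for a Gaussian mixture model into an estimator for the graph at a constant cost in the moments of the error.

The tool has several antecedents. Markov kernels from Bernoulli to Gaussian data appear in [3, 10], and signed kernels between statistical models appear in [8]. Kunisky [5] compares observation models through orthogonal expansions in the context of low-degree testing. We assemble a matrix estimate from one-dimensional estimates as Lugosi and Mendelson [9] do for means.

Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds, and the proofs are in the appendices.

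## 2 Model and Notation

Let $n_1\ge n_2$ and $p\in(0,1]$. We observe $\mathbf A\in\{0,1\}^{n_1\times n_2}$ with independent entries
$$\mathbf A_{ij}\sim\mathrm{Ber}(\mathbf M_{ij}),\qquad \mathbf M\in[0,p]^{n_1\times n_2}.\tag{1}$$
The singular values $\sigma_j(\mathbf M)$ are in decreasing order and are zero for $j>n_2$. The target is $\mathbf P=\mathbf P_r(\mathbf M)$, the projection onto the top $r$ left singular vectors. An estimator is a possibly randomized orthogonal projection $\hat{\mathbf P}$ of rank $r$, so that
$$\|\hat{\mathbf P}-\mathbf P\|_{\rm op}=\|(\mathbf I-\hat{\mathbf P})\mathbf P\|_{\rm op}\le1,\qquad \|\hat{\mathbf P}-\mathbf P\|_{\rm F}^2\le2r\|\hat{\mathbf P}-\mathbf P\|_{\rm op}^2.\tag{2}$$

For $1\le r\le k\le n_2$ and $0<\delta\le\sigma$, the parameter space is
$$\mathbf\Theta(r,k,\sigma,\delta)=\Big\{\mathbf M\in[0,p]^{n_1\times n_2}:\ \sigma_r(\mathbf M)\ge\sigma,\ \ \sigma_r(\mathbf M)-\sigma_{r+1}(\mathbf M)\ge\delta,\ \ \sigma_{k+1}(\mathbf M)\le\tfrac14\sigma_r(\mathbf M)\Big\}.$$
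The last condition lets us use information about the rank when it is available, and it is void for $k=n_2$. Since $j\sigma_j^2(\mathbf M)\le n_1n_2p^2$, it also holds automatically when
$$k\ge k_0:=\lfloor16n_1n_2p^2/\sigma^2\rfloor.\tag{3}$$

We write $\mathbf 1$ and $\mathbf J$ for the vector and matrix of ones, and $\circ$ for the entrywise product. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For a random matrix or scalar $\mathbf X$, let $[\mathbf X]_m=(\mathbb E\|\mathbf X\|_{\rm op}^m)^{1/m}$.

## 3 Estimation of the Singular Subspace

### 3.1 Transferring a Gaussian estimator

Let $\varphi_u$ be the density of $N(u,8p)$, and define
$$\kappa(y\mid u)=\varphi_0(y)+\frac up\big(\varphi_{2p}(y)-\varphi_0(y)\big).$$
For $u\in[0,p]$ this is a probability density with mean $2u$. For $\boldsymbol\mu\in[0,p]^{n_1\times n_2}$, let $Q_{\boldsymbol\mu}$ be the law of a matrix with independent entries of densities $\kappa(\cdot\mid\boldsymbol\mu_{ij})$.

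For $u=1>p$ the function $\kappa(\cdot\mid u)$ takes negative values, so it cannot be used for sampling. It can still be integrated against, as the following algorithm does. Fix $1/4$-nets $\mathcal N_i$ of the unit spheres of $\mathbb R^{d_i}$ with $|\mathcal N_i|\le9^{d_i}$, $i=1,2$.

> **Algorithm 1: Transfer$(\mathbf B,S)$**
>
> **Input:** $\mathbf B\in\{0,1\}^{n_1\times n_2}$, $p$, and a possibly randomized map $S:\mathbb R^{n_1\times n_2}\to\mathbb R^{d_1\times d_2}$.
>
> 1. For $x\in\mathcal N_1$, $y\in\mathcal N_2$ and $z\in[-n_1,n_1]$, let
> $$F_{xy}(z)=\int\mathbb P\big(x^\top S(\mathbf Y)y>z\big)\prod_{i,j}\kappa(\mathbf Y_{ij}\mid\mathbf B_{ij})\,d\mathbf Y,$$
> where the probability is over the randomization of $S$.
> 2. Let $\hat\theta_{xy}=-n_1+\int_{-n_1}^{n_1}1\{F_{xy}(z)>1/2\}\,dz$.
>
> **Output:** a matrix $\hat{\mathbf D}$ minimizing $\max_{x,y}|x^\top\hat{\mathbf D}y-\hat\theta_{xy}|$.

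**Proposition 1.** *Let $\mathbf B$ have independent Bernoulli entries with mean $\boldsymbol\mu\in[0,p]^{n_1\times n_2}$, and let $\mathbf Y\sim Q_{\boldsymbol\mu}$. For every fixed $\mathbf D\in\mathbb R^{d_1\times d_2}$ with $\|\mathbf D\|_{\rm op}\le n_1$ and every $m\ge d_1+d_2$,*
$$[\mathrm{Transfer}(\mathbf B,S)-\mathbf D]_m\le144\,[S(\mathbf Y)-\mathbf D]_m.$$

The noise in $\mathbf Y$ has light tails and nearly constant variance. This removes both difficulties of a sparse graph, namely vertices of large degree and heteroskedastic bias.

### 3.2 Upper bound

We first define the Gaussian estimator to be transferred. A symmetric matrix is called GOE here if its entries on and above the diagonal are independent centered Gaussians, with variance $8p$ off the diagonal and $16p$ on it. Given $\mathbf Y$, draw independent GOE matrices $\mathbf G_1,\mathbf G_2$ of sizes $n_1,n_2$, and form
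$$\hat{\mathbf H}=\begin{pmatrix}\mathbf G_1&\mathbf Y\\ \mathbf Y^\top&\mathbf G_2\end{pmatrix}.\tag{4}$$
Let $S_r(\mathbf Y)$ be twice the upper left $n_1\times n_1$ block of the projection onto the eigenvectors of the $r$ largest eigenvalues of $\hat{\mathbf H}$.

The moment order in Proposition 1 grows with the dimension of the target. For this reason we reduce the dimension to $k$ before transferring $S_r$.

> **Algorithm 2: Subspace estimation**
>
> **Input:** $\mathbf A$, $p$, $r$, $k$.
>
> 1. Draw $\mathbf\Omega$ with i.i.d. $\mathrm{Ber}(1/2)$ entries. Let $\mathbf B_1=(\mathbf J-\mathbf\Omega)\circ\mathbf A$ and $\mathbf B_2=\mathbf\Omega\circ\mathbf A$.
> 2. Let $\tilde{\mathbf M}=\mathrm{Transfer}(\mathbf B_1,\ \mathbf Y\mapsto\mathbf Y)$, and let $\tilde{\mathbf U}$ contain its top $k$ left singular vectors.
> 3. Let $\hat{\mathbf D}=\mathrm{Transfer}(\mathbf B_2,\ \mathbf Y\mapsto\tilde{\mathbf U}^\top S_r(\mathbf Y)\tilde{\mathbf U})$.
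>
> **Output:** the projection $\hat{\mathbf P}$ onto the top $r$ left singular vectors of $\tilde{\mathbf U}\hat{\mathbf D}\tilde{\mathbf U}^\top$.

**Theorem 1.** *Under model (1), for every $\mathbf M\in\mathbf\Theta(r,k,\sigma,\delta)$ and every $t\in[k,n_1]$, the output of Algorithm 2 satisfies*
$$[\hat{\mathbf P}-\mathbf P]_{2t}\lesssim\frac{\sqrt{n_1p}}\sigma+\frac{\sqrt{pt}}\delta+\frac{n_1p^2}{\sigma\delta}.\tag{5}$$
*In particular, the right side bounds $\|\hat{\mathbf P}-\mathbf P\|_{\rm op}$ and $\|\hat{\mathbf P}-\mathbf P\|_{\rm F}/\sqrt r$, up to an absolute constant, with probability at least $1-e^{-t}$.*

If $\mathbf M$ has rank $r$, we may take $k=r$, $\delta=\sigma$ and $t=n_1$. This gives the rates of [17] with probability $1-e^{-n_1}$. For a general $\mathbf M$, the choice $t=k$ replaces the term $\sqrt{n_1p}/\delta$ from Wedin's theorem by $\sqrt{kp}/\delta$, and the second-order term is $p$ times the one in [11].

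The theorem also covers individual singular vectors. If the gaps on both sides of $\sigma_r(\mathbf M)$ are at least $\delta$, the difference of the outputs for $r$ and $r-1$ estimates the projection onto the $r$-th left singular vector at the rate (5).

## 4 Minimax Lower Bound

Let $k_*=k\wedge(n_1n_2p^2/\sigma^2)$ and
$$\varepsilon=1\wedge\Big(\frac{\sqrt{n_1p}}\sigma+\frac{\sqrt{pk_*}}\delta+\frac{n_1p^2}{\sigma\delta}\Big).$$
By (3) and Theorem 1, Algorithm 2 with $k\wedge k_0$ in place of $k$ has squared risk $O(\varepsilon^2)$ in operator norm and $O(r\varepsilon^2)$ in Frobenius norm. The next theorem shows that all three terms are necessary.

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $r\ge2$, $k\ge2r$ and*
$$n_1p\le\sigma^2\le\frac{n_1n_2p^2}{C_0r},\tag{6}$$
*then, with suprema over $\mathbf\Theta(r,k,\sigma,\delta)$,*
$$\inf_{\hat{\mathbf P}}\sup_{\mathbf M}\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm op}^2\gtrsim\varepsilon^2,\qquad\inf_{\hat{\mathbf P}}\sup_{\mathbf M}\mathbb E\|\hat{\mathbf P}-\mathbf P\|_{\rm F}^2\gtrsim r\varepsilon^2.$$

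The first term is the error of the low-rank problem. The second comes from rotations among nearly equal singular values. The third arises because one graph cannot reveal independent random fluctuations in the entries of $\mathbf M$, although these fluctuations move its singular vectors.

Taking $k=n_2$ gives the result stated in the abstract.

**Corollary 1.** *Over all $\mathbf M\in[0,p]^{n_1\times n_2}$ with $\sigma_r(\mathbf M)\ge\sigma$ and $\sigma_r(\mathbf M)-\sigma_{r+1}(\mathbf M)\ge\delta$, where $\delta\le\sigma$, the minimax squared risks in operator and Frobenius norm are $O(\varepsilon_0^2)$ and $O(r\varepsilon_0^2)$, with*
$$\varepsilon_0=1\wedge\frac{\sqrt{n_1p}}\sigma\Big(1+\frac{p\sqrt{n_2+n_1p}}\delta\Big).$$
*If $r\ge2$ and (6) holds, the risks are exactly of these orders.*

Thus the rate of [17] holds for matrices of any rank as soon as $\delta\gtrsim p\sqrt{n_2+n_1p}$.

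## 5 Discussion

Our results concern statistical risk. Algorithm 1 involves high-dimensional signed integrals and exponentially large nets, whereas the estimator of [17] runs in polynomial time. We leave open whether $\varepsilon_0$ can be attained in polynomial time at bounded degree. Theorem 2 also does not cover $r=1$ or $k<2r$, and its third term uses matrices that are only approximately of low rank.

## A Proof of Proposition 1

In the appendices, $\|\cdot\|$ is the operator norm. We use the following standard facts [15], for $m\ge1$.

**(F1)** For a $d_1\times d_2$ matrix, $\|\mathbf X\|\le2\max_{x\in\mathcal N_1,y\in\mathcal N_2}|x^\top\mathbf Xy|$. Hence, if $m\ge d_1+d_2$ and $[x^\top\mathbf Xy]_m\le v$ for all unit $x,y$, then $[\mathbf X]_m\le18v$.

**(F2)** If the $\xi_i$ are independent and centered, and each is bounded by $b$ or is Gaussian with variance at most $b^2$, then $[\sum_ic_i\xi_i]_m\lesssim b\|c\|_2\sqrt m$.

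**(F3)** If $g\sim N(0,\mathbf I_d)$ and $\mathbf R$ is symmetric with $\|\mathbf R\|\le1$, then $[g^\top\mathbf Rg-\operatorname{tr}\mathbf R]_m\lesssim\sqrt{dm}+m$.

We first show that the signed kernel is a contraction in $L^2$.

**Lemma 1.** *Let $\mathbf B$ and $\mathbf Y$ be as in Proposition 1. For a bounded measurable function $T$, define $T^\sharp(\mathbf B)=\int T(y)\prod_e\kappa(y_e\mid\mathbf B_e)\,dy$, where $e$ ranges over the matrix entries. Then*
$$\mathbb E\,T^\sharp(\mathbf B)^2\le\mathbb E\,T(\mathbf Y)^2.$$

*Proof.* Let $\psi=(\varphi_{2p}-\varphi_0)/p$ and $h_e=\psi(\mathbf Y_e)/\kappa(\mathbf Y_e\mid\boldsymbol\mu_e)$. The $h_e$ are independent and centered, with variances $v_e=\int\psi^2/\kappa(\cdot\mid\boldsymbol\mu_e)>0$. This integral is convex in $\boldsymbol\mu_e\in[0,p]$. At both endpoints it equals
$$p^{-2}\chi^2\big(N(2p,8p)\,\|\,N(0,8p)\big)=p^{-2}(e^{p/2}-1)\le1/p.$$
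Therefore $\operatorname{Var}(\mathbf B_e)\le p\le1/v_e$.

For a set $E$ of entries, let $h_E=\prod_{e\in E}h_e$. Expanding $\kappa(\cdot\mid\mathbf B_e)=\kappa(\cdot\mid\boldsymbol\mu_e)+(\mathbf B_e-\boldsymbol\mu_e)\psi$ gives
$$T^\sharp(\mathbf B)=\sum_E\mathbb E\big(T(\mathbf Y)h_E\big)\prod_{e\in E}(\mathbf B_e-\boldsymbol\mu_e).$$
The summands are orthogonal, so
$$\mathbb E\,T^\sharp(\mathbf B)^2\le\sum_E\frac{\big(\mathbb E\,T(\mathbf Y)h_E\big)^2}{\prod_{e\in E}v_e}\le\mathbb E\,T(\mathbf Y)^2.$$
The last step is Bessel's inequality for the orthogonal system $(h_E)$. □

**Lemma 2.** *Fix $x\in\mathcal N_1$ and $y\in\mathcal N_2$, and let $\theta=x^\top\mathbf Dy$ and $\xi=x^\top S(\mathbf Y)y$. Then $[\hat\theta_{xy}-\theta]_m\le4[\xi-\theta]_m$ for all $m\ge1$.*

*Proof.* Let $\mathcal Z$ be the set of $z\in[-n_1,n_1]$ with $1\{F_{xy}(z)>1/2\}\ne1\{\theta>z\}$. Apply Lemma 1 to $T(\mathbf Y)=\mathbb P(\xi>z\mid\mathbf Y)-1\{\theta>z\}$. Since $\kappa$ integrates to one, $T^\sharp=F_{xy}(z)-1\{\theta>z\}$. The inequalities of Markov and Jensen then give
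$$\mathbb P(z\in\mathcal Z)\le4\,\mathbb E(T^\sharp)^2\le4\,\mathbb P\big(1\{\xi>z\}\ne1\{\theta>z\}\big).$$
As $|\theta|\le n_1$, the error $|\hat\theta_{xy}-\theta|$ is at most the Lebesgue measure $|\mathcal Z|$. Among sets of a given measure, the integral of $|z-\theta|^{m-1}$ is smallest on an interval centered at $\theta$. Thus
$$|\mathcal Z|^m\le2^{m-1}m\int_{\mathcal Z}|z-\theta|^{m-1}dz.$$
Taking expectations gives $\mathbb E|\hat\theta_{xy}-\theta|^m\le2^{m+1}\mathbb E|\xi-\theta|^m$. □

We can now prove Proposition 1. By (F1) and the minimizing property of $\hat{\mathbf D}$,
$$\|\hat{\mathbf D}-\mathbf D\|\le4\max_{x,y}|\hat\theta_{xy}-x^\top\mathbf Dy|.$$
Bound the $m$-th power of the maximum by the sum over at most $9^{d_1+d_2}\le9^m$ pairs, and apply Lemma 2. The resulting constant is $4\cdot9\cdot4=144$. □

## B Proof of Theorem 1

We may replace $\sigma$ by $\sigma_r(\mathbf M)$, so that $\sigma_{k+1}(\mathbf M)\le\sigma/4$. We may also assume $\sigma^2\ge n_1p$, since (5) is otherwise trivial.

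The first lemma is a deterministic perturbation bound based on the usual Schur complement argument. Its point is that a second-order term proportional to the identity does not affect the bound.

**Lemma 3.** *Let $\mathbf H,\mathbf W$ be symmetric and $\hat{\mathbf H}=\mathbf H+\mathbf W$. Let $\mathbf\Pi,\hat{\mathbf\Pi}$ project onto the eigenvectors of the $r$ largest eigenvalues of $\mathbf H,\hat{\mathbf H}$. Suppose $\lambda_r(\mathbf H)\ge\sigma>0$ and $\lambda_r(\mathbf H)-\lambda_{r+1}(\mathbf H)\ge\delta>0$. Let $I,O$ be orthogonal complements, both invariant under $\mathbf H$, with $\|\mathbf H_{OO}\|\le\sigma/4$. Put $\rho=3\sigma/8$ and $\mathbf R=\hat{\mathbf H}_{OO}/(\rho\vee\|\hat{\mathbf H}_{OO}\|)$. For any bounded real sequence $(c_j)$, let*
$$\eta=\|\mathbf W_{II}\|+\frac2\sigma\sum_{j\ge0}2^{-j}\big\|\mathbf W_{IO}\mathbf R^j\mathbf W_{OI}-c_j\mathbf I\big\|.$$
*Then $\|\hat{\mathbf\Pi}-\mathbf\Pi\|\le8\|\mathbf W\|/\sigma+2\eta/\delta$.*

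*Proof.* We may assume $\|\mathbf W\|\le\sigma/8$ and $\eta\le\delta/2$. Then $\hat{\mathbf H}_{OO}=\rho\mathbf R$. The top eigenvalues $\mathbf\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_r)$ of $\hat{\mathbf H}$ are at least $7\sigma/8$. For $\lambda\ge7\sigma/8$,
$$(\lambda\mathbf I-\hat{\mathbf H}_{OO})^{-1}=\sum_{j\ge0}\frac{\rho^j}{\lambda^{j+1}}\mathbf R^j,\qquad\frac{\rho^j}{\lambda^{j+1}}\le\frac2\sigma2^{-j}.$$
Define $\phi(\lambda)=\lambda-\sum_jc_j\rho^j/\lambda^{j+1}$.

*Eigenvalues.* Take $\lambda=\hat\lambda_i$ with $i\le r$. The matrix $\hat{\mathbf H}-\lambda\mathbf I$ has at most $r-1$ positive eigenvalues. By Sylvester's law of inertia, so does its Schur complement
$$\hat{\mathbf H}_{II}-\lambda\mathbf I+\mathbf W_{IO}(\lambda\mathbf I-\hat{\mathbf H}_{OO})^{-1}\mathbf W_{OI}.$$
This matrix is within $\eta$ of $\mathbf H_{II}-\phi(\lambda)\mathbf I$. The top $r$ eigenvectors of $\mathbf H$ lie in $I$, so Weyl's inequality gives
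$$\phi(\hat\lambda_i)\ge\lambda_r(\mathbf H)-\eta,\qquad i\le r.\tag{7}$$

*Eigenvectors.* Let $\mathbf X$ contain the top $r$ eigenvectors of $\hat{\mathbf H}$. The $O$ block of $\hat{\mathbf H}\mathbf X=\mathbf X\mathbf\Lambda$ gives
$$\mathbf X_O=\sum_{j\ge0}\rho^j\mathbf R^j\mathbf W_{OI}\mathbf X_I\mathbf\Lambda^{-j-1},\qquad\|\mathbf X_O\|\le4\|\mathbf W\|/\sigma.$$
Substituting this series into the $I$ block gives $\|\mathbf X_I\phi(\mathbf\Lambda)-\mathbf H_{II}\mathbf X_I\|\le\eta$.

Let $\mathbf X'$ and $\mathbf H'$ be the parts of $\mathbf X_I$ and $\mathbf H_{II}$ on the orthogonal complement in $I$ of the range of $\mathbf\Pi$. Then $\mathbf E=\mathbf X'\phi(\mathbf\Lambda)-\mathbf H'\mathbf X'$ has norm at most $\eta$, and $\mathbf H'\preceq(\lambda_r(\mathbf H)-\delta)\mathbf I$. By (7),
$$\mathbf X'=\int_0^\infty e^{s\mathbf H'}\,\mathbf E\,e^{-s\phi(\mathbf\Lambda)}ds,\qquad\|\mathbf X'\|\le\frac\eta{\delta-\eta}\le\frac{2\eta}\delta.$$
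Finally, $\|\hat{\mathbf\Pi}-\mathbf\Pi\|=\|(\mathbf I-\mathbf\Pi)\mathbf X\|\le\|\mathbf X_O\|+\|\mathbf X'\|$. □

**Lemma 4.** *Let $\mathbf Y=\mathbf M+\mathbf Z+\mathbf G_0$, where all entries of $\mathbf Z$ and $\mathbf G_0$ are independent. Suppose the entries of $\mathbf Z$ are centered and bounded by $2p$, and those of $\mathbf G_0$ are $N(0,8p)$. Then $[S_r(\mathbf Y)-\mathbf P]_{2t}$ satisfies the bound (5).*

*Proof.* Write $\mathbf X^\dagger=\left(\begin{smallmatrix}0&\mathbf X\\ \mathbf X^\top&0\end{smallmatrix}\right)$. The matrix (4) equals $\mathbf H+\mathbf W$ with $\mathbf H=\mathbf M^\dagger$ and $\mathbf W=\mathbf Z^\dagger+\mathbf G$, where $\mathbf G$ is GOE and independent of $\mathbf Z$.

Let $u_j,v_j$ be the singular vectors of $\mathbf M$. Apply Lemma 3 with $I$ spanned by the $2k$ vectors $(u_j,\pm v_j)$, $j\le k$, and with $c_j=8p\operatorname{tr}\mathbf R^j$. Twice the upper left block of $\mathbf\Pi$ is $\mathbf P$, so
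$$\|S_r(\mathbf Y)-\mathbf P\|\le16\|\mathbf W\|/\sigma+4\eta/\delta.$$

By (F1) and (F2),
$$[\mathbf Z]_{4n_1}\lesssim p\sqrt{n_1},\qquad[\mathbf W]_{4n_1}\lesssim\sqrt{n_1p},\qquad[\mathbf W_{II}]_{4t}\lesssim\sqrt{pt}.$$
By orthogonal invariance, $\mathbf G_{IO}$ has i.i.d. $N(0,8p)$ entries and is independent of $(\mathbf Z,\mathbf G_{OO})$, which determines $\mathbf R$. Condition on $(\mathbf Z,\mathbf G_{OO})$ and apply (F1) to the $2k\times2k$ matrices below. By (F2) for the first, and by (F3) with polarization for the second,
$$[\mathbf Z^\dagger_{IO}\mathbf R^j\mathbf G_{OI}]_{4t}\lesssim\sqrt{pt}\,[\mathbf Z]_{4t}\lesssim p^{3/2}\sqrt{n_1t},\qquad[\mathbf G_{IO}\mathbf R^j\mathbf G_{OI}-c_j\mathbf I]_{4t}\lesssim p\sqrt{n_1t}.$$
Also $[\mathbf Z^\dagger_{IO}\mathbf R^j\mathbf Z^\dagger_{OI}]_{2t}\le[\mathbf Z]_{4t}^2\lesssim n_1p^2$. These bounds are uniform in $j$. Since $\sigma\ge\sqrt{n_1p}$, Minkowski's inequality gives
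$$[\eta]_{2t}\lesssim\sqrt{pt}+\frac{p\sqrt{n_1t}+n_1p^2}\sigma\lesssim\sqrt{pt}+\frac{n_1p^2}\sigma.\qquad\square$$

We now prove Theorem 1. Given $\mathbf\Omega$, the matrices $\mathbf B_1,\mathbf B_2$ are independent Bernoulli matrices with means $(\mathbf J-\mathbf\Omega)\circ\mathbf M$ and $\mathbf\Omega\circ\mathbf M$.

Suppose $\mathbf Y\sim Q_{\mathbf\Omega\circ\mathbf M}$ given $\mathbf\Omega$. Unconditionally, the entries of $\mathbf Y$ are independent, and $\mathbf Y_{ij}$ is distributed as $2p\,\mathrm{Ber}(\mathbf M_{ij}/2p)$ plus an independent $N(0,8p)$ variable. Thus $\mathbf Y$ has the form required in Lemma 4. The same is true with $\mathbf J-\mathbf\Omega$ in place of $\mathbf\Omega$.

**For the first half of the data.** Apply Proposition 1 given $\mathbf\Omega$, with $m=2n_1$, and average the $m$-th moments over $\mathbf\Omega$. With (F1) and (F2), the error $\omega_1=\|\tilde{\mathbf M}-\mathbf M\|$ satisfies
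$$[\omega_1]_{2n_1}\lesssim\sqrt{n_1p}.\tag{8}$$
Let $\mathbf U,\mathbf V$ contain the top $r$ singular vectors of $\mathbf M$. Let $\tilde{\mathbf V}$ contain the top $k$ right singular vectors of $\tilde{\mathbf M}$, and put
$$\beta=\|(\mathbf I-\tilde{\mathbf U}\tilde{\mathbf U}^\top)\mathbf U\|\vee\|(\mathbf I-\tilde{\mathbf V}\tilde{\mathbf V}^\top)\mathbf V\|.$$
Multiply $\mathbf M\mathbf V$ and $\mathbf M^\top\mathbf U$ by these two complementary projections, and replace $\mathbf M$ by $\tilde{\mathbf M}$. This gives
$$\sigma\beta\le\sigma_{k+1}(\tilde{\mathbf M})\beta+\omega_1\le\sigma\beta/4+2\omega_1.$$
Hence $\beta\le3\omega_1/\sigma$.

**For the second half of the data.** Apply Proposition 1 given $(\mathbf\Omega,\mathbf B_1)$, with $\mathbf D=\tilde{\mathbf U}^\top\mathbf P\tilde{\mathbf U}$ and $m=2t\ge2k$. We have $\|\tilde{\mathbf U}^\top(S_r(\mathbf Y)-\mathbf P)\tilde{\mathbf U}\|\le\|S_r(\mathbf Y)-\mathbf P\|$, and the right side does not involve $\tilde{\mathbf U}$. Averaging over the conditioning variables therefore gives
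$$[\hat{\mathbf D}-\mathbf D]_{2t}\le144\,[S_r(\mathbf Y)-\mathbf P]_{2t}.\tag{9}$$

**Combining the two halves.** The matrix $\tilde{\mathbf P}=\tilde{\mathbf U}\hat{\mathbf D}\tilde{\mathbf U}^\top$ satisfies $\|\tilde{\mathbf P}-\mathbf P\|\le\|\hat{\mathbf D}-\mathbf D\|+2\beta$. By (2) and Weyl's inequality,
$$\|\hat{\mathbf P}-\mathbf P\|\le\sigma_{r+1}(\tilde{\mathbf P})+\|\tilde{\mathbf P}-\mathbf P\|\le2\|\tilde{\mathbf P}-\mathbf P\|.$$
Now (8), (9) and Lemma 4 prove (5). The probability statement follows from Markov's inequality and (2). □

## C Proof of Theorem 2

Let $q=r-1$, and let $\mathcal R$ be the maximal squared Frobenius risk of an arbitrary estimator. We will show that $\mathcal R\gtrsim q(1\wedge\varepsilon_i^2)$ for each of the three summands $\varepsilon_1,\varepsilon_2,\varepsilon_3$ in $\varepsilon$. This proves the Frobenius bound, and the operator bound then follows from (2). Note that (6) implies $C_0r\le n_2p\le n_1$. The constant $C_0$ is chosen last.

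We use two fixed families of matrices.

- $\mathbf\Psi_d$ is the $d\times d$ orthogonal discrete cosine matrix. Its entries are at most $\sqrt{2/d}$ in absolute value, and its first column is constant.
- For $n\ge2\ell$, let $h=\lfloor n/(2\ell)\rfloor$. The matrix $\mathbf\Phi(n,\ell)\in\mathbb R^{n\times\ell}$ has columns with disjoint supports, each containing $h$ entries $(2h)^{-1/2}$ and $h$ entries $-(2h)^{-1/2}$. Its columns are orthonormal and orthogonal to $\mathbf 1$, and its entries are at most $\sqrt{2\ell/n}$ in absolute value.

### C.1 The first two terms

For $\mathbf X\in\mathbb R^{\ell_1\times\ell_2}$, let $\mathbf\Phi_i=\mathbf\Phi(n_i,\ell_i)$ and $\mathbf M(\mathbf X)=\frac p2\mathbf J+\mathbf\Phi_1\mathbf X\mathbf\Phi_2^\top$. Suppose that
$$\max_{i,j}|\mathbf X_{ij}|\le\frac p8\sqrt{\frac{n_1n_2}{\ell_1\ell_2}}.\tag{10}$$
Then the entries of $\mathbf M(\mathbf X)$ lie in $[p/4,3p/4]$. Its largest singular value is $\frac p2\sqrt{n_1n_2}$, and its other nonzero singular values are those of $\mathbf X$. When $\sigma_q(\mathbf X)>\sigma_{q+1}(\mathbf X)$, we also have $\mathbf\Phi_1^\top\mathbf P_r(\mathbf M(\mathbf X))\mathbf\Phi_1=\mathbf P_q(\mathbf X)$.

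We take
$$\mathbf X=\mathbf X_0+\tau\begin{pmatrix}0\\ \boldsymbol\omega\end{pmatrix},\qquad\mathbf X_0=\begin{pmatrix}a\mathbf U_0\mathbf V_0^\top\\ \mathbf N\end{pmatrix},\qquad\tau=c_1\Big(\sqrt p\wedge\frac\Delta{\sqrt\ell}\Big).$$
Here $\boldsymbol\omega$ is uniform on $\{-1,1\}^{\ell\times\ell_2}$, $a=2\sigma$, $b=a-\Delta$, and $c_1$ is a small constant. The matrices $\mathbf U_0,\mathbf V_0$ have $q$ orthonormal columns, $\mathbf N\mathbf V_0=0$ and $\mathbf N\mathbf N^\top=b^2\mathbf I_\ell$. We make two choices.

*Case 1.* Let $\Delta=2\sigma$, $\ell=\lfloor n_1/4\rfloor$, $\ell_1=2\ell$ and $\ell_2=q$. Take $\mathbf V_0=\mathbf I_q$ and $\mathbf N=0$, and let $\mathbf U_0$ consist of $q$ columns of $\mathbf\Psi_\ell$. The entries of $\mathbf X$ are $O(\sigma/\sqrt{n_1})$, so (6) implies (10).

*Case 2.* Let $\Delta=2\delta$ and
$$\ell_1=\ell_2=K=(k-1)\wedge\big\lfloor n_1n_2p^2/(1024\sigma^2)\big\rfloor.$$
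Then $2q\le K\le n_2/2$ and $\ell=K-q\asymp k_*$. Take $\mathbf X_0=\operatorname{diag}(a\mathbf I_q,b\mathbf I_\ell)\mathbf\Psi_K$. Since $\tau\le\sqrt p\le\sigma/\sqrt K$, the entries of $\mathbf X$ are at most $4\sigma/\sqrt K$ in absolute value, which implies (10).

In both cases $\ell_2\le2\ell$ and $\operatorname{rank}\mathbf M(\mathbf X)\le k$.

**Bayes risk of a linear function.** Each entry of $\mathbf A$ depends on at most one entry of $\boldsymbol\omega$, so the entries of $\boldsymbol\omega$ are independent given $\mathbf A$. Changing one sign moves $\mathbf M(\mathbf X)$ by $2\tau$ in Frobenius norm. The bound
$$D_{\rm KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le\frac{(u-v)^2}{v(1-v)}$$
shows that the divergence between the two laws is at most $64\tau^2/p$. By Pinsker's inequality, their total variation distance $\mathrm{TV}$ is at most $1/2$ when $c_1\le1/12$.

A sign with posterior probability $\pi$ has variance $4\pi(1-\pi)\ge2\min(\pi,1-\pi)$. Thus $\mathbb E\operatorname{Var}(\boldsymbol\omega_{ij}\mid\mathbf A)\ge1-\mathrm{TV}\ge1/2$. It follows that every estimator $\hat{\mathbf W}$ satisfies
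$$\mathbb E\|\hat{\mathbf W}-\boldsymbol\omega\mathbf V_0\|_{\rm F}^2\ge\ell q/2.$$

By (F1) and (F2), $\mathbb E\|\boldsymbol\omega\|^4\lesssim\ell^2$. Choose $C_1$ so that the event $\mathcal G=\{\|\boldsymbol\omega\|\le C_1\sqrt\ell\}$ satisfies $4\,\mathbb E(\|\boldsymbol\omega\|^21_{\mathcal G^c})\le\ell/4$. Project $\hat{\mathbf W}$ onto the Frobenius ball of radius $C_1\sqrt{\ell q}$. This does not increase the error on $\mathcal G$, and it makes the error at most $2\sqrt q\|\boldsymbol\omega\|$ off $\mathcal G$. Hence every $\hat{\mathbf W}$ satisfies
$$\mathbb E\big(1_{\mathcal G}\|\hat{\mathbf W}-\boldsymbol\omega\mathbf V_0\|_{\rm F}^2\big)\ge\ell q/4.\tag{11}$$

**Linearization.** On $\mathcal G$ we have $\tau\|\boldsymbol\omega\|\le\Delta/4$ for small $c_1$. Weyl's inequality then gives $\mathbf M(\mathbf X)\in\mathbf\Theta(r,k,\sigma,\delta)$. Put
$$\mathbf\Gamma=\mathbf X\mathbf X^\top-\mathbf X_0\mathbf X_0^\top,\qquad\gamma=a^2-b^2\in[a\Delta,2a\Delta],\qquad\mathbf\Xi=\mathbf P_q(\mathbf X)-\mathbf P_q(\mathbf X_0).$$
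On $\mathcal G$, $\|\mathbf\Gamma\|\le3a\tau C_1\sqrt\ell$. The Davis–Kahan theorem, applied to $\mathbf X_0\mathbf X_0^\top$ with eigengap $\gamma$, gives $\|\mathbf\Xi\|\le2\|\mathbf\Gamma\|/\gamma$.

Let $\mathbf L=(0,\mathbf I_\ell)$ select the bottom rows, and let $\bar{\mathbf U}$ be $\mathbf U_0$ padded below with zeros. The matrix $\mathbf P_q(\mathbf X)$ commutes with $\mathbf X_0\mathbf X_0^\top+\mathbf\Gamma$. Multiplying this relation by $\mathbf L$ on the left and $\bar{\mathbf U}$ on the right gives
$$\gamma\,\mathbf L\mathbf P_q(\mathbf X)\bar{\mathbf U}=a\tau\,\boldsymbol\omega\mathbf V_0+\mathbf L(\mathbf\Gamma\mathbf\Xi-\mathbf\Xi\mathbf\Gamma)\bar{\mathbf U}.$$
The last term has $q$ columns, so its Frobenius norm is at most
$$4\sqrt q\,\|\mathbf\Gamma\|^2/\gamma\le36C_1^2c_1\,a\tau\sqrt{\ell q}\le a\tau\sqrt{\ell q}/4$$
for small $c_1$. Take $\hat{\mathbf W}=\frac\gamma{a\tau}\mathbf L\mathbf\Phi_1^\top\hat{\mathbf P}\mathbf\Phi_1\bar{\mathbf U}$. On $\mathcal G$,
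$$\|\hat{\mathbf W}-\boldsymbol\omega\mathbf V_0\|_{\rm F}\le\frac{2\Delta}\tau\|\hat{\mathbf P}-\mathbf P\|_{\rm F}+\frac{\sqrt{\ell q}}4.$$
Together with (11), this yields
$$\mathcal R\ge\frac{\tau^2\ell q}{64\Delta^2}\gtrsim q\Big(1\wedge\frac{p\ell}{\Delta^2}\Big).$$
Cases 1 and 2 give the bounds for $\varepsilon_1$ and $\varepsilon_2$.

### C.2 The third term

Increasing $\delta$ shrinks the parameter space, and $n_1p^2/\sigma\le\sigma$. We may therefore assume $\sigma\delta\ge n_1p^2$, that is, $\varepsilon_3\le1$.

**Construction.** Let $a=4\sigma$, $b=a-2\delta$ and $n'=\lfloor n_1/2\rfloor$. Let $(\mathbf U_a,\mathbf U_b)$ consist of columns $2,\dots,2q+1$ of $\mathbf\Psi_{n'}$, split into two groups of $q$ and padded with zero rows. With $\mathbf\Phi=\mathbf\Phi(\lfloor n_2/2\rfloor,q)$, put
$$\mathbf V_a=\tfrac1{\sqrt2}\begin{pmatrix}\mathbf\Phi\\ \mathbf\Phi\end{pmatrix},\qquad\mathbf V_b=\tfrac1{\sqrt2}\begin{pmatrix}\mathbf\Phi\\ -\mathbf\Phi\end{pmatrix},$$
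adding a zero row if $n_2$ is odd. Define
$$\mathbf X_0=a\mathbf U_a\mathbf V_a^\top+b\mathbf U_b\mathbf V_b^\top,\qquad\mathbf M_0=\tfrac p2\mathbf J+\mathbf X_0.$$
The entries of $\mathbf X_0$ are $O(\sigma\sqrt{q/(n_1n_2)})$, so they are at most $p/4$ in absolute value by (6). Thus $\mathbf M_0\in\mathbf\Theta(r,k,\sigma,\delta)$, and $\mathbf P_0=\mathbf P_r(\mathbf M_0)$ projects onto the span of $\mathbf 1$ and $\mathbf U_a$.

Let $\mathbf Z$ have i.i.d. uniform entries $\pm w$ in the last $n_1-n'$ rows and the first $\lfloor n_2/2\rfloor$ columns, and zeros elsewhere. Here $w=c_2p$ with $c_2\le1/4$. Put $\mathbf M=\mathbf M_0+\mathbf Z$. After averaging over $\mathbf Z$, the graph drawn from $\mathbf M$ has exactly the law of the graph drawn from $\mathbf M_0$.

Let $\mathcal G$ be the event on which
$$\|\mathbf Z\|^2\le C_2n_1w^2,\qquad\|\mathbf V_b^\top\mathbf Z^\top\mathbf 1\|_2^2\le10n_1w^2q,\qquad\|\mathbf V_b^\top\mathbf Z^\top\mathbf Z\mathbf V_a\|_{\rm F}\ge n_1w^2\sqrt q/8.\tag{12}$$
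Each inequality holds with probability at least $0.9$. For the first, use (F1) and (F2) with $C_2$ large. For the second, use Markov's inequality. For the third, the trace of the matrix is half of a sum of $(n_1-n')q$ independent variables with mean $w^2$ and variance at most $2w^4$. Apply Chebyshev's inequality and the bound $\|\cdot\|_{\rm F}\ge\operatorname{tr}(\cdot)/\sqrt q$.

We take $c_2^2\le1/C_2$, so that $\|\mathbf Z\|^2\le\sigma\delta$ on $\mathcal G$. The next two steps take place on $\mathcal G$.

**Singular values.** Restricting $\mathbf M$ to its first $n'$ rows shows that $\sigma_1(\mathbf M)\ge\frac p2\sqrt{n'n_2}$ and $\sigma_r(\mathbf M)\ge a$. Since $\mathbf J$ has rank one and $\mathbf X_0^\top\mathbf Z=0$,
$$\sigma_{j+1}^2(\mathbf M)\le\sigma_j^2(\mathbf X_0+\mathbf Z)\le\sigma_j^2(\mathbf X_0)+\sigma\delta.$$
It follows that $\sigma_{r+1}(\mathbf M)\le b+\delta/4$ and $\sigma_{k+1}(\mathbf M)\le\sigma$. Hence $\mathbf M\in\mathbf\Theta(r,k,\sigma,\delta)$.

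Let $\mathbf U,\mathbf V,\mathbf\Lambda$ contain the singular vectors and values of $\mathbf M$ with indices $2,\dots,r$. Then
$$a\mathbf I\preceq\mathbf\Lambda\preceq5\sigma\mathbf I,\qquad0\preceq\mathbf\Lambda^2-b^2\mathbf I\preceq17\sigma\delta\,\mathbf I.\tag{13}$$

**Rotation of the subspace.** We claim that
$$\|\mathbf P-\mathbf P_0\|_{\rm F}^2\gtrsim q\varepsilon_3^2.\tag{14}$$
Let $c_3=(64C_2)^{-2}$. We may assume $\|\mathbf P-\mathbf P_0\|_{\rm F}^2\le c_3q$, since (14) is otherwise immediate.

The identities $\mathbf U_a^\top\mathbf M=a\mathbf V_a^\top$ and $\mathbf U_b^\top\mathbf M=b\mathbf V_b^\top$ give
$$\mathbf U_a^\top\mathbf U\mathbf\Lambda=a\mathbf V_a^\top\mathbf V,\qquad\mathbf U_b^\top\mathbf U\mathbf\Lambda=b\mathbf V_b^\top\mathbf V.\tag{15}$$
They also show that the top left singular vector $u_1$ satisfies $\|\mathbf U_a^\top u_1\|_2^2\le a^2/\sigma_1^2(\mathbf M)\le c_3$ for large $C_0$. Therefore
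$$\|\mathbf V_a^\top\mathbf V\|_{\rm F}^2\ge\|\mathbf U_a^\top\mathbf U\|_{\rm F}^2\ge\|\mathbf P\mathbf U_a\|_{\rm F}^2-c_3\ge q-2c_3q.$$
Let $\mathbf O$ be the orthogonal polar factor of $\mathbf V_a^\top\mathbf V$. The singular values of $\mathbf V_a^\top\mathbf V$ are at most one, so
$$\|\mathbf V-\mathbf V_a\mathbf O\|_{\rm F}^2\le2q-2\|\mathbf V_a^\top\mathbf V\|_{\rm F}^2\le4c_3q.$$
By (12),
$$\|\mathbf V_b^\top\mathbf Z^\top\mathbf Z\mathbf V\|_{\rm F}\ge\big(\tfrac18-\tfrac1{32}\big)n_1w^2\sqrt q.\tag{16}$$

Next, $\mathbf M\mathbf V_b=b\mathbf U_b+\mathbf Z\mathbf V_b$ and $\mathbf M^\top\mathbf M\mathbf V=\mathbf V\mathbf\Lambda^2$ imply
$$\mathbf V_b^\top\mathbf V(\mathbf\Lambda^2-b^2\mathbf I)=\mathbf V_b^\top\mathbf Z^\top\mathbf Z\mathbf V+\mathbf V_b^\top\mathbf Z^\top\mathbf 1\,\zeta^\top,\qquad\zeta=\tfrac p2\mathbf V^\top\mathbf 1.$$
Multiplying $\mathbf M\mathbf V=\mathbf U\mathbf\Lambda$ by $\mathbf 1^\top$ gives $n_1\zeta^\top=\mathbf 1^\top\mathbf U\mathbf\Lambda-\mathbf 1^\top\mathbf Z\mathbf V$, so $\|\zeta\|_2\le6\sigma/\sqrt{n_1}$. By (12), the term containing $\zeta$ has Frobenius norm at most $19\sigma w\sqrt q$. This is at most $n_1w^2\sqrt q/32$ for large $C_0$, because $\sigma\le n_1p/\sqrt{C_0}$.

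With (13) and (16), we obtain
$$\|\mathbf V_b^\top\mathbf V\|_{\rm F}\ge\frac{n_1w^2\sqrt q}{272\,\sigma\delta}.$$
Finally, $\mathbf P_0\mathbf U_b=0$ and $b\ge2\sigma$, so (13) and (15) give
$$\|\mathbf P-\mathbf P_0\|_{\rm F}\ge\|\mathbf U_b^\top\mathbf U\|_{\rm F}\ge\tfrac25\|\mathbf V_b^\top\mathbf V\|_{\rm F}.$$
This proves (14).

**Conclusion.** Under the joint law of $(\mathbf Z,\mathbf A)$, the marginal law of $\mathbf A$ is the one given by $\mathbf M_0$. Moreover, $\mathbb P(\mathcal G)\ge0.7$, and $\mathbf M$ belongs to the parameter space on $\mathcal G$. Hence
$$2\mathcal R\ge\mathbb E\|\hat{\mathbf P}-\mathbf P_0\|_{\rm F}^2+\mathbb E\big(1_{\mathcal G}\|\hat{\mathbf P}-\mathbf P\|_{\rm F}^2\big)\ge\tfrac12\,\mathbb E\big(1_{\mathcal G}\|\mathbf P-\mathbf P_0\|_{\rm F}^2\big)\gtrsim q\varepsilon_3^2.$$
This completes the proof of Theorem 2. □
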